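\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\qed{\hspace*{\fill} $\Box$\par\medskip}
\newcommand{\tuple}[1]{{\langle{#1}\rangle}}

\begin{document}

\title{A Short Proof of the\\ Compression Complexity Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A compression function is a program that turns each string $x$ into a
description of $x$ for a fixed universal machine. Fenner and Fortnow showed
that, in the absence of time bounds, one compression function of $m+O(1)$ bits
finds shortest descriptions for all strings of Kolmogorov complexity at most
$m$. They also showed that for $n\geq m$, some $n$-bit string of complexity at
most $m+O(\log n)$ is shortened by no compression function of $m-O(\log n)$
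bits.

We prove both halves of this trade-off by the same short argument, with no busy
beaver function and no comparison of running times. The real simplification is
in the lower bound, where we diagonalize directly against the compression
functions. That bound also gets stronger: our string defeats every compression
function of up to $m$ bits. Like the original proof, our proof of the upper
bound assumes that a string can be hardwired into a program with constant
overhead.
\end{abstract}

\section{Introduction}

The Kolmogorov complexity $C(x)$ is the least number of bits from which a
universal machine $U$ can recover the string $x$; see Li and
Vit\'anyi~\cite{LV} for background. No algorithm finds a shortest description
of every string, but a long algorithm may succeed more often than a short one.

How much does the extra length buy? Fenner and Fortnow~\cite{FF} asked this
about \emph{compression functions}, the programs $q$ that satisfy $U(q(x))=x$
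on every input. Their answer has two halves. About $m$ bits suffice to handle
all strings of complexity at most $m$ optimally, and with somewhat fewer bits
there is one such string on which nothing can be saved.

Their proofs, the only ones we know of, rest on the busy beaver number
$\mathrm{BB}(m)$, the longest running time of a halting program of at most $m$
bits. The upper bound searches for descriptions that run within this time. The
lower bound takes a string that looks incompressible within this time. If a
small compression function shortened that string, its slowest output would
run for more than $\mathrm{BB}(m)$ steps. From such a time bound one could
recognize the incompressible strings of length $m$, and the first of them would
get an impossibly short description.

We avoid this detour by using two observations. First, the programs that
compress correctly at a given length $n$ can be listed by an algorithm, since
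there are only finitely many inputs to check. Second, even all of them together
cannot shorten every string of length $n$, since they share one decompressor.
So we may just take the first string that the listed programs fail to shorten.
To know where to stop listing we need only the last entry of at most $m$ bits.
The same stopping rule, applied to the list of halting programs, gives the
upper bound.

These tools are old. That a few bits tell us when a finite enumeration is
complete is the idea behind Barzdin's lemma~\cite{Barzdin}. Vereshchagin and
Shen~\cite[Section~4.1]{VS} explain its relation to busy beavers, and
Milovanov~\cite[Section~2.4]{Milovanov} is a recent user of the last short entry
as a marker. Listing the short programs that halt on all $n$-bit inputs in
order to defeat them is a known technique for total conditional complexity; see
Muchnik, Mezhirov, Shen and Vereshchagin~\cite{MMSV} and Bauwens, Makhlin,
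Vereshchagin and Zimand~\cite{BMVZ}. Shen~\cite{Shen} uses a similar list to
build a function that eventually exceeds all total functions with short
programs.

Our contribution is to apply this technique to compression functions, which
makes the lower bound as easy as the upper bound. For the upper bound itself we
claim only a streamlining: our marker does the job of the slowest program
in~\cite{FF}.

\subsection{Main Results}
\label{mainsec}

Throughout, $k$ is a large enough constant that depends only on $U$, and $U$ is
a universal machine with constant-overhead hardwiring, as defined in
Section~\ref{prelimsec}. We begin with the upper bound and its corollary, which
are Theorem~1 and Corollary~2 of~\cite{FF}.

\begin{theorem}[Fenner and Fortnow]\label{upperthm}
Let $m\geq 0$. Some compression function $q$ of length at most $m+k$ satisfies
\begin{enumerate}
\item\label{optitem} $|q(x)|=C(x)$ whenever $C(x)\leq m$, and
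\item\label{safeitem} $|q(x)|\leq |x|+k$ for every $x$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Fenner and Fortnow]\label{uppercor}
The same $q$ satisfies $|q(x)|-C(x)\leq |x|-m+k$ whenever $|x|\geq m$.
\end{corollary}

The lower bound applies even to programs that are correct at a single length,
and it does not need hardwiring.

\begin{theorem}\label{lowerthm}
Let $m,n\geq 0$. Some string $x$ has the following properties:
\begin{enumerate}
\item\label{lenitem} $|x|=n$;
\item\label{citem} $C(x)\leq m+k\log n$;
\item\label{harditem} $|q(x)|\geq n$ for each compression function $q$ for
length $n$ with $|q|\leq m$;
\item\label{gapitem} $|q(x)|-C(x)\geq n-m-k\log n$ for each such $q$.
\end{enumerate}
\end{theorem}

This contains Theorem~3 of~\cite{FF}, which asserts (\ref{harditem}) and
(\ref{gapitem}) only for $|q|\leq m-k\log n$. When $n$ is computed from $m$,
the remaining logarithm goes away as well, and the two bounds meet to within a
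constant. Here is an example.

\begin{corollary}\label{sharpcor}
There is a constant $c$ such that for each $m$, some string $x$ of length $2^m$
has $|q(x)|\geq 2^m$ for every compression function with $|q|\leq m$, but
$|q(x)|\leq m+c$ for some compression function with $|q|\leq m+c$.
\end{corollary}

The proofs are in Section~\ref{proofsec}. Section~\ref{wiresec}, on which they
do not depend, shows that the hardwiring assumption cannot just be dropped from
Theorem~\ref{upperthm}.

\section{Preliminaries}
\label{prelimsec}

We keep the notation of~\cite{FF}. Strings are binary, numbers are written in
binary, and $\tuple{x,y}=1^{|x|}0xy$. We read $\log n$ as $\log_2\max(n,2)$, so
that $k\log n$ absorbs constants for $n\leq 1$ too.

Fix a machine $U$. A \emph{description} of $x$ is a string $p$ with $U(p)=x$,
and $C(x)$ is the least length of one. When a string $p$ is used as a
\emph{program}, $p(y)$ stands for $U(\tuple{p,y})$. We use two standard
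properties of $U$.

\begin{description}
\item[Universality.] For each partial computable $M$ there is a program $r$
with $r(y)=M(y)$ wherever $M(y)$ is defined.
\item[Hardwiring.] For each partial computable $F$ and each string $w$ there is
a program $q$ of length at most $|w|+O(1)$ with $q(y)=F(w,y)$ wherever $F(w,y)$
is defined. The constant depends on $F$ but not on $w$.
\end{description}

Fenner and Fortnow state the first property and use the second in the proof of
their Theorem~1. The second says that the programming language is optimal in
the sense of Schnorr~\cite{Schnorr}. Both hold, for instance, if
$U(\tuple{\tuple{1^e,w},y})=F_e(w,y)$, where $F_0,F_1,\ldots$ is a standard
enumeration of the two-argument partial computable functions.

Universality gives $C(M(y))\leq|\tuple{r,y}|=|y|+O(1)$. Taking $M$ to be the
identity, we get a description ``Print $y$'' of $y$ that is computable from $y$
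and has length $|y|+O(1)$.

\begin{definition}[\cite{FF}]\rm
A program $q$ is a \emph{compression function for length $n$} if $q(y)$ is
defined and is a description of $y$ whenever $|y|=n$. It is a
\emph{compression function} if this holds for every $n$.
\end{definition}

We say that $q$ \emph{shortens} $y$ if $|q(y)|<|y|$. All our lists are without
repetitions, so a list that has an entry of length at most $m$ has a last such
entry.

\section{Proof of the Main Results}
\label{proofsec}

Each of the two proofs generates a list and cuts it off after the last entry of
length at most $m$. Longer entries may come before the cut, and they do no
harm.

\medskip

\noindent{\bf Proof of Theorem~\ref{upperthm}}:
List the strings on which $U$ halts, by running $U$ on all strings in parallel.
Let $w$ be the last entry of length at most $m$. (If there is none, then
(\ref{optitem}) is vacuous and we let $q(x)$ be ``Print $x$.'') On input $x$,
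let $q$ do the following.
\begin{quote}
Generate the list through $w$. Among these entries and ``Print $x$,'' output
the shortest description of $x$, breaking ties lexicographically.
\end{quote}
Since $U$ halts on every candidate, $q$ halts. Its output is a description of
$x$ no longer than ``Print $x$,'' which gives~(\ref{safeitem}). If $C(x)\leq m$,
then a shortest description of $x$ is a candidate, which
gives~(\ref{optitem}). The procedure depends on $m$ only through $w$, so
hardwiring $w$ gives $|q|\leq m+k$. \qed

\noindent{\bf Proof of Theorem~\ref{lowerthm}}:
List the compression functions for length $n$, by testing all programs $q$ in
parallel and entering $q$ once $U(q(y))=y$ has been confirmed for all $y$ of
length $n$. Let $w$ be the last entry of length at most $m$. (If there is none,
then (\ref{harditem}) and (\ref{gapitem}) are vacuous and $x=0^n$ works.)
\begin{quote}
Generate the list through $w$. Let $x$ be the lexicographically first string of
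length $n$ that none of these entries shortens.
\end{quote}
There is such a string: an $n$-bit string shortened by any entry has a
description of fewer than $n$ bits, and at most $2^n-1$ strings have one.
Items (\ref{lenitem}) and~(\ref{harditem}) hold by the choice of $x$. Every
entry halts on all inputs of length $n$, so the procedure computes $x$ from
$\tuple{n,w}$. Hence
\[
C(x)\leq|\tuple{n,w}|+O(1)\leq m+2\log n+O(1),
\]
which gives~(\ref{citem}). Subtracting (\ref{citem}) from (\ref{harditem})
gives~(\ref{gapitem}). \qed

The original proof loses $k\log n$ bits in the size of $q$ because it must
describe a second, incompressible string from $q$, $m$ and $n$. Here no second
string appears. It remains to derive the corollaries.

\medskip

\noindent{\bf Proof of Corollary~\ref{uppercor}}:
If $C(x)\leq m$, the left side is $0$ and the right side is nonnegative.
Otherwise combine $C(x)>m$ with $|q(x)|\leq|x|+k$. \qed

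\noindent{\bf Proof of Corollary~\ref{sharpcor}}:
Take $x$ and $w$ from the proof of Theorem~\ref{lowerthm} with $n=2^m$. No
compression function of length at most $m$ shortens $x$. From the $(m+1)$-bit
string $0^{m-|w|}1w$ we can read off $m$ and $w$, and so compute $n$ and $x$.
(If there is no $w$, compute $x=0^n$ from $0^m$.) Thus $C(x)\leq m+d$ for a
constant $d$. Apply Theorem~\ref{upperthm} with $m+d$ in place of $m$, and set
$c=d+k$. \qed

\section{The Role of Hardwiring}
\label{wiresec}

We have listed hardwiring as an assumption, whereas \cite{FF} invokes it in the
course of a proof. Some assumption of this kind has to be understood in the
original statement too.

\begin{proposition}
Theorem~\ref{upperthm} is false for some machine $U$ that has the universality
property.
\end{proposition}

\noindent{\bf Proof}:
Let $M_0,M_1,\ldots$ be a standard enumeration of the partial computable
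functions. Put $U(\tuple{1^e,y})=M_e(y)$, and let $U$ diverge on all other
inputs. Universality holds, and every compression function has the form $1^e$.

Suppose $q=1^e$ satisfies Theorem~\ref{upperthm} for $m$, so that $e\leq m+k$.
By counting, some string of length $m$ is not shortened by $q$; let $x$ be the
first. Item~(\ref{optitem}) forces $C(x)\geq m$. But $x$ is computable from
$\tuple{e,m}$, so $C(x)=O(\log m)$. For large $m$ this is a
contradiction. \qed

\section{Future Directions}

What exactly is the least complexity of an $n$-bit string that no compression
function of at most $m$ bits shortens? Our upper bound pays separately for $n$
and for the marker $w$, and Corollary~\ref{sharpcor} shows that the two costs
can sometimes be shared. We would like an answer to within a constant for all
$m$ and $n$.

Fenner and Fortnow also study polynomial-time compression and connect it to
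one-way functions. We have not addressed those results. Admitting a single
program to our list takes $2^n$ tests, and our description of $x$ comes with no
time bound. Can a cheaper test, perhaps on random inputs, support a useful
diagonal argument in that setting?

\end{document}
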